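\documentclass[10pt,a4paper]{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3.2cm,right=3.2cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{besic}{Theorem (Besicovitch)}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hk}{\mathcal{H}^k}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Joint Densities, Transversal Coordinates, and Rectifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kujala (2011) showed that Bayes' formula applies to two random variables
precisely when they have a joint density w.r.t.\ some product measure, and
that this property survives all measurable maps applied to the variables
separately. We ask which laws allow it to survive a map that combines them.
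For a random vector $X$ in $\R^d$, we prove the equivalence of the following:
\begin{enumerate}
\item the law of $X$ is a sum of rectifiable measures of dimensions
$0,1,\dots,d$;
\item for some $Y$ in $\R^d$, the pair $(X,Y)$ has a joint density both
before and after a piecewise $C^1$ map whose Jacobian matrix and its four
$d\times d$ blocks are invertible;
\item for some $Y,Z$ in $\R^d$, each two of $X,Y,Z$ have a joint density, and
$Z-X-Y$ is piecewise a function of $(X,Y)$ with Lipschitz constant at most a
small number depending only on $d$.
\end{enumerate}
The proof rests on a criterion for rectifiability that only compares the
masses of balls at the corners of parallelograms. A planar example shows that
in the third condition, maps close to translations cannot be replaced by maps
close to isometries. A version for $n$ vectors is also given.

\bigskip\noindent
\textbf{AMS subject classifications:} 60A10; 28A75; 62E10.
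\end{abstract}

\section{Preliminaries}

All random variables take values in Euclidean spaces, and $P_X$ is the law of
$X$. We write $B(x,r)$ for a closed ball and $\mu B(x,r)$ for its measure.

Following \citet{kujala2011}, we say that $X_1,\dots,X_n$ have a \emph{joint
density} if their joint law has a density w.r.t.\ some product measure. By
Theorems 1 and 3 of that paper, this means that
$P_{X_1,\dots,X_n}\ll P_{X_1}\times\dots\times P_{X_n}$. For a pair, it also
means that $P_{X\mid y}\ll P_X$ for $P_Y$-a.e.\ $y$. Theorem 2 of that paper
identifies this as the condition for Bayes' formula. We use three closure
properties.
\begin{enumerate}
\item[(J1)] A joint density persists under conditioning on an event of
positive probability.
\item[(J2)] If there is a joint density conditionally on each part of a
countable partition of the probability space, then there is a joint density.
\item[(J3)] If $X_1,\dots,X_n$ have a joint density, then so do
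$\psi_1(X_1),\dots,\psi_n(X_n)$ for all measurable $\psi_i$.
\end{enumerate}
The first is clear, and the second holds because a countable mixture of
product measures is dominated by the product of its marginals. The third is
item 6 in Kujala's Theorems 1 and 3. A relation between random variables holds
\emph{piecewise} if it holds a.s.\ on each part of some countable partition
into events. The maps in the relation may depend on the part.

Let $\Hk$ be the $k$-dimensional Hausdorff measure, normalized to agree with
Lebesgue measure on $k$-planes. A finite Borel measure $\mu$ on $\R^d$ is
\emph{$k$-rectifiable} if $\mu\ll\Hk$ and $\mu$ is carried by countably many
Lipschitz images of $\R^k$. These images can be replaced by $k$-dimensional
$C^1$ submanifolds \citep[3.2.29]{federer1969}. For $k=0$ we get the discrete
measures, and for $k=d$ those with a Lebesgue density.

We call $\mu$ \emph{rectifiable} if it is a sum of $k$-rectifiable measures,
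$0\le k\le d$, and \emph{rough} if no nonzero rectifiable measure is
absolutely continuous w.r.t.\ it. By exhaustion, $\R^d$ splits into a Borel
set on which $\mu$ is rectifiable and a Borel set, the \emph{rough part}, on
which it is rough. On the line, rough means singular continuous.

\begin{besic}
Let $\mu,\lambda$ be finite Borel measures on $\R^N$, and let $c$ be the
density of the absolutely continuous part of $\lambda$ w.r.t.\ $\mu$. Then for
$\mu$-a.e.\ $x$, the total variation of $\lambda-c(x)\mu$ on $B(x,r)$ is
$o(\mu B(x,r))$ as $r\to0$. In particular, $\mu$-a.e.\ point $x$ of a Borel
set $C$ is a \emph{density point}: $\mu(B(x,r)\setminus C)=o(\mu B(x,r))$.
\end{besic}
\begin{proof}
This follows from \citet[2.12 and 2.14]{mattila1995}.
\end{proof}

Finally, we will \emph{localize} $C^1$ maps as follows. On a small ball about
a point $p$, such a map is the sum of its derivative at $p$ and a remainder
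with arbitrarily small Lipschitz constant. By Kirszbraun's theorem
\citep[2.10.43]{federer1969}, the remainder extends to the whole space with
the same constant. Any subset of the domain is covered by countably many such
balls centred in it. An invertible linear map plus a remainder with small
enough Lipschitz constant is a bi-Lipschitz homeomorphism, by the contraction
principle.

\section{Joint densities under changes of coordinates}

In (J3), each new variable depends on only one old variable. For discrete laws
and for Lebesgue densities this restriction is unnecessary, since any
diffeomorphism preserves them. The next theorem determines the laws for which
the variables can be combined in the following nondegenerate way.

\begin{definition}
A $C^1$ map from an open subset of $\R^d\times\R^d$ to $\R^d\times\R^d$ is
\emph{transversal} if its Jacobian matrix, and each of the four $d\times d$
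blocks of that matrix, are invertible at every point.
\end{definition}

\begin{theorem}\label{main}
For every $d$ there is $\eps_d\in(0,1)$ with the following property. Let
$0<\eps\le\eps_d$, and let $X$ be a random vector in $\R^d$ with law $\mu$.
Then the conditions below are equivalent. The other vectors in them are
$\R^d$-valued and may be defined on an extension of the probability space.
\begin{enumerate}
\item $\mu$ is rectifiable.
\item There are $Y,U,V$ such that both $(X,Y)$ and $(U,V)$ have a joint
density and, piecewise, $(U,V)=\Phi(X,Y)$ with $\Phi$ transversal.
\item There are $Y,Z$ such that each two of $X,Y,Z$ have a joint density and,
piecewise, $Z=f(X,Y)$, where $f$ is $C^1$ on an open set and
$\partial_xf,\partial_yf$ are invertible.
\item There are $Y,Z$ such that each two of $X,Y,Z$ have a joint density and,
piecewise, $Z=X+Y+e(X,Y)$, where $e:\R^{2d}\to\R^d$ is $(\eps/6)$-Lipschitz.
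\item $\mu$ is carried by countably many Borel sets $C$, for each of which
there are $K<\infty$ and $s_0>0$ such that
\begin{equation}\label{par}
\mu B(v,s)\le K\,\mu B(w+v-u,2s)
\end{equation}
whenever $u,v,w\in C$, $0<s\le s_0$ and $s\ge\eps|v-u|$.
\end{enumerate}
\end{theorem}

By symmetry, the law of $Y$ in conditions 2--4 is rectifiable as well. No
independence is assumed anywhere, and condition 4 involves no derivatives. The
constant $\eps_d$ comes from a compactness argument, and we do not determine
its best value.

The classical results of this kind assume independence. If it holds before and
after a linear transversal map, then the laws are normal
\citep{darmois1953,skitovich1953,ghurye1962}. \citet{gyotoku2026} studies
nonlinear independence-preserving maps of the plane, for laws equivalent to
Lebesgue measure. When $f(x,y)=x+y$, the implication $3\Rightarrow1$ is close
to the Mackey--Weil theorem, that a standard Borel group with a
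quasi-invariant measure is locally compact \citep{mackey1957}. We do not
regard that linear case as new. A general $f$, however, provides no group.

The implication $5\Rightarrow1$ is a measure-theoretic relative of the theorem
that $C^1$-homogeneous compact subsets of $\R^d$ are submanifolds
\citep{repovs1996}. The Marstrand--Mattila criterion and the density theorem
of \citet{preiss1987} start from a comparison of $\mu B(x,r)$ with $r^k$; see
\citet[Chapters 16--17]{mattila1995}. In \eqref{par}, balls are compared only
with each other, so both the integer $k$ and the density bound have to be
derived. We take from that theory the idea of projecting onto an approximating
plane, and from \citet{mattila2005} the idea of recognizing blow-ups as
subgroups.

\begin{example}
Let $X,Y$ be independent and uniform on the unit circle in $\mathbb{C}=\R^2$.
The map $(x,y)\mapsto(xy,x/y)$ is transversal where $xy\ne0$, and it preserves
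the law of $(X,Y)$. Thus for $d\ge2$, condition 2 admits laws that are
nonatomic, singular and carried by curved sets.
\end{example}

\begin{example}
None of the three pairs can be omitted from condition 3 or 4. Let $X$ have any
law and put $Z=X+Y$. If $Y=-X$, then $(X,Z)$ and $(Y,Z)$ have joint densities.
If $Y=0$, then $(X,Y)$ and $(Y,Z)$ do. If $Y$ is standard normal and
independent of $X$, then $(X,Y)$ and $(X,Z)$ do.

Among invertible linear maps, only the transversal ones force the laws of both
$X$ and $Y$ to be rectifiable. Indeed, suppose that a block annihilates a
vector $a\ne0$. Let the variable on which it acts be $\xi a$, with $\xi$ real
and singular continuous, and let the other variable be $0$. Then $U$ or $V$ is
constant, so $(U,V)$ has a joint density.
\end{example}

In condition 4, the maps $x\mapsto x+y+e(x,y)$ are close to translations in
the Lipschitz norm. The next example shows that it is not enough for such maps
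to be close to isometries on the support, however close they are. It uses the
flat snowflakes familiar from \citet{david1999}.

\begin{example}\label{koch}
Let $\gamma:[0,1]\to\mathbb{C}$ be the Koch curve from $0$ to $1$ whose
generator has four segments with directions $0,\alpha,-\alpha,0$ and common
length $q=1/(2+2\cos\alpha)$. Each quarter of $[0,1]$ parametrizes one of the
four pieces. Write $q=4^{-\beta}$, so that $1/2<\beta<1$ for small $\alpha>0$.
Then
\[
\frac{|\gamma(s)-\gamma(t)|}{|s-t|^\beta}\to1
\qquad\text{as $\alpha\to0$, uniformly in $s\ne t$.}
\]
To see this, choose $m$ with $4^{-m-1}<|s-t|\le4^{-m}$. The points $s,t$ lie
in one interval of generation $m$ or in two adjacent ones. Rescale the
parameter by $4^m$ and the plane by $q^{-m}$. The corresponding arc then
consists of one or two copies of $\gamma$, whose chords differ in direction by
at most $2\alpha$. Up to an isometry, it tends uniformly to a segment with
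unit speed, while the rescaled value of $|s-t|$ stays in $(1/4,1]$.

Let $S,T$ be independent and uniform on $[0,1/2]$, and put
\[
X=\gamma(S),\qquad Y=\gamma(T),\qquad Z=\gamma(S+T).
\]
Each two of these have a joint density by (J3). We have $Z=f(X,Y)$ for
$f(\gamma(s),\gamma(t))=\gamma(s+t)$. Given $\delta>0$, for small $\alpha$
this map changes distances in either variable by a factor in
$[1-\delta,1+\delta]$. Yet $P_XB(x,r)$ is comparable to $r^{1/\beta}$ on the
support, and $1<1/\beta<2$, so $P_X$ is rough.

The pair $(\gamma(S+T),\gamma(S-T+1/2))$ also has a joint density. It is
obtained from $(X,Y)$ by a bi-Lipschitz map on the support, each of whose
components is nearly isometric in each variable.
\end{example}

\subsection{Bayes' theorem}

For a rough law, Bayes' formula fails after a transversal map as completely as
it can.

\begin{theorem}\label{bayes}
Suppose that $X,Y$ in $\R^d$ have a joint density and that $P_X$ is rough.
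\begin{enumerate}
\item[(a)] If $(U,V)=\Phi(X,Y)$ with $\Phi$ transversal, then
$P_{U,V}\perp P_U\times P_V$.
\item[(b)] If $Z$ is a function of $(X,Y)$ of the kind in condition 3 or 4 of
Theorem~\ref{main}, and $(X,Z)$ has a joint density, then
$P_{Y,Z}\perp P_Y\times P_Z$.
\end{enumerate}
\end{theorem}

In (a), almost every posterior $P_{U\mid v}$ is singular w.r.t.\ the prior
$P_U$, so no likelihood produces it. The mutual information of $U$ and $V$ is
infinite (cf.\ \citealp[Example 2]{kujala2011}). In (b), one may read $X$ as a
signal, $Y$ as noise and $Z$ as the observation. Bayes' formula can then apply
to both signal and noise only if their laws are rectifiable.

\subsection{Proofs}

We need three lemmas. The first is stated for $n$ variables for later use. We
write $x_{-i}$ for $x$ with its $i$th component removed.

\begin{lemma}\label{exchange}
Let $\Psi$ be a bi-Lipschitz homeomorphism of $(\R^d)^n$ and $\sigma$ a
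permutation. Suppose that for all $i$ and $x_{-i}$, the map
$x_i\mapsto\Psi_{\sigma(i)}(x)$ is an $L$-bi-Lipschitz homeomorphism of
$\R^d$. If both $X=(X_1,\dots,X_n)$ and $Y=\Psi(X)$ have a joint density, then
so does each pair $(X_{-i},Y_{\sigma(i)})$.
\end{lemma}

\begin{proof}
For finite Borel measures $m,m'$ on $\R^N$ and $t,r>0$, we have
\begin{equation}\label{avg}
\int\frac{m'B(x,tr)}{mB(x,r)}\,dm(x)\le \mathrm{const}(N,t)\,m'(\R^N).
\end{equation}
Indeed, partition $\R^N$ into congruent cubes $Q$ of diameter $r$. For
$x\in Q$, the denominator is at least $m(Q)$ and the numerator is at most the
$m'$-measure of the $tr$-neighbourhood of $Q$. These neighbourhoods have
bounded overlap.

For positive random functions of $r$, write $a\preceq b$ if $a/b$ is bounded
in probability as $r\to0$, and $a\approx b$ if also $b\preceq a$. By
\eqref{avg} with $m=m'$, every random vector $W$ satisfies
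$P_WB(W,tr)\approx P_WB(W,r)$ for fixed $t>0$.

Relabel so that $\sigma$ is the identity. Put $\mu_i=P_{X_i}$,
$\nu_i=P_{Y_i}$, $\Pi=\mu_1\times\dots\times\mu_n$, and
\[
a_i(r)=\mu_iB(X_i,r),\qquad b_i(r)=\nu_iB(Y_i,r).
\]
By Besicovitch's theorem, $P_XB(X,r)/\Pi B(X,r)$ a.s.\ has a positive finite
limit. Also $\Pi B(X,r)\le\prod_ia_i(r)\le\Pi B(X,\sqrt n\,r)$. The same facts
hold for $Y$, and $\Psi$ is bi-Lipschitz, so
\begin{equation}\label{prod}
\prod_ia_i(r)\approx P_XB(X,r)\approx P_YB(Y,r)\approx\prod_ib_i(r).
\end{equation}

Fix $i$. For $w=x_{-i}$, let $h_w$ be the map $x_i\mapsto\Psi_i(x)$, and put
$\nu^w(S)=\nu_i(h_w(S))$. Then
\begin{equation}\label{pull}
\nu^wB(x_i,r/L)\le\nu_iB(\Psi_i(x),r)\le\nu^wB(x_i,Lr).
\end{equation}
By \eqref{avg}, the $\Pi$-integral of $\nu_iB(\Psi_i(x),r)/\mu_iB(x_i,r)$ is
bounded in $r$. Since $P_X\ll\Pi$, this gives $b_i\preceq a_i$. As this holds
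for every $i$, \eqref{prod} forces $b_i\approx a_i$ for every $i$.

For each $w$, the ratio $\nu^wB(x_i,r)/\mu_iB(x_i,r)$ converges $\mu_i$-a.e.\
to the density $c(x_i,w)$ of the absolutely continuous part of $\nu^w$. By
\eqref{pull} and $b_i(r)\approx a_i(r)\approx a_i(Lr)$, we have
$c(X_i,X_{-i})>0$ a.s. So for a.e.\ $w$, the law of $X_i$ given $X_{-i}=w$ is
dominated by $c(\cdot,w)\mu_i\le\nu^w$. Applying $h_w$, the law of $Y_i$ given
$X_{-i}=w$ is dominated by $\nu_i$.
\end{proof}

\begin{lemma}\label{doubling}
Let $\mu$ be a finite Borel measure on $\R^d$ and $x_0\in C$ a density point
of a Borel set $C$. Suppose that $\mu B(u,r)\le K\mu B(w,2r)$ for all
$u,w\in C$ and all small $r$. Put $\varphi(r)=\mu B(x_0,r)$. Then for each
fixed $t>0$, the ratio $\mu B(u,tr)/\varphi(r)$ is bounded away from $0$ and
$\infty$, uniformly for $u\in C$ and small $r$.
\end{lemma}

\begin{proof}
For small $r$, the set $C\cap B(x_0,2r)$ has mass at least $\varphi(2r)/2$. It
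is covered by a bounded number of balls of radius $r/2$ centred in $C$, each
of mass at most $K\varphi(r)$. Hence $\varphi(2r)/\varphi(r)$ is bounded. Now
use $\varphi(r/2)/K\le\mu B(u,r)\le K\varphi(2r)$.
\end{proof}

\begin{lemma}\label{flat}
For all $d$ and $\kappa>0$ there is $\eps>0$ with the following property. Let
$C\subset\R^d$ be closed, with $0\in C$. Suppose that for all sufficiently
small $r$,
\begin{equation}\label{group}
\dist(w+v-u,C)\le2\eps r\qquad
\text{if $u,v,w\in C$, $|v-u|\le r$, $|w|\le r$.}
\end{equation}
Then there is an integer $k$ such that, for all sufficiently small $r$, some
$k$-dimensional linear subspace $T_r$ satisfies
\begin{equation}\label{close}
\dist(x,T_r)\le\kappa r\ \text{ on }C\cap B(0,2r),\qquad
\dist(x,C)\le\kappa r\ \text{ on }T_r\cap B(0,2r).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that there are counterexamples $C_n$ with $\eps_n\to0$, satisfying
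\eqref{group} for $r\le n\rho_n$, say. Convergence of closed sets will mean
locally uniform convergence of their distance functions. Every sequence of
closed sets containing $0$ has a convergent subsequence. If $r_n\le\rho_n$,
then by \eqref{group} every subsequential limit $G$ of $C_n/r_n$ is closed
under $(u,v,w)\mapsto w+v-u$. So $G$ is a closed subgroup of $\R^d$.

Say that a closed set has a \emph{$j$-frame} if some $j$ orthonormal vectors
are all at distance less than $1/(2d)$ from it. Say that it has a \emph{weak
$j$-frame} if these distances are at most $1/(2d)$. A limit of sets with
$j$-frames has a weak $j$-frame. Sets converging to a set with a $j$-frame
eventually have $j$-frames.

A closed subgroup $G$ with a weak $j$-frame contains $j$ independent vectors
of length at most $3/2$. The lattice that they generate comes within distance
$d$ of every point of their span. Hence $G/t$ has a $j$-frame for all
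$t\ge M:=4d^2$. By compactness, the following therefore holds for all large
$n$: if $r\le\rho_n$, $t\in[M,M^2]$ and $C_n/r$ has a $j$-frame, then
$C_n/(tr)$ has one too.

Let $k_n$ be the largest $j$ such that $C_n/r$ has a $j$-frame for arbitrarily
small $r$. Every number $t\ge M$ is a product of numbers in $[M,M^2]$, so for
large $n$ the set $C_n/r$ has a $k_n$-frame for \emph{all} $r\le\rho_n$. By
maximality there is $\rho_n'\le\rho_n$ such that $C_n/r$ has no
$(k_n+1)$-frame for $r\le\rho_n'$.

Pass to a subsequence with $k_n=k$. Choose $r_n\le\rho_n'/n$ at which no
$k$-dimensional subspace satisfies \eqref{close} for $C_n$, and assume that
$C_n/r_n\to G$. Every dilate of $G$ has a weak $k$-frame and no $(k+1)$-frame.
Considering $G/t$ for large $t$, we see that the span of $G$ has dimension at
most $k$. A closed subgroup of $\R^d$ coincides near $0$ with the largest
linear subspace that it contains. Considering $G/t$ for small $t$, we see that
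this subspace has dimension at least $k$. Thus $G$ is a $k$-dimensional
subspace. It satisfies \eqref{close} for $C_n$ and $r_n$ when $n$ is large, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $\eta=d^{-d}/200$. Choose $\eps_d\le\eta^4$ for which Lemma~\ref{flat}
holds with $\kappa=\eta^4$.

\medskip\noindent\textbf{1 $\Rightarrow$ 2:}
Split $\mu$-almost all of $\R^d$ into countably many Borel sets $D$ of the
following kind. For some $k$, the measure $\mu|_D$ is $k$-rectifiable, and a
$C^1$ diffeomorphism $\psi$ defined on a neighbourhood of $D$ maps $D$ into
$\R^k\times\{0\}$. Take a standard normal vector in $\R^d$ independent of $X$.
On $\{X\in D\}$, let $Y$ be its projection onto $\R^k\times\{0\}$, and put
\[
(U,V)=(\psi(X)+Y,\ \psi(X)-Y).
\]
This map is transversal. Given $X\in D$, the vectors $X,Y$ are independent,
and $(U,V)$ has a Lebesgue density on $\R^k\times\R^k$. Now apply (J2).

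\medskip\noindent\textbf{2 $\Rightarrow$ 3:}
Localize. On each part of a finer countable partition, $\Phi$ agrees with a
map $\Psi$ that satisfies the assumptions of Lemma~\ref{exchange} for both
permutations of $\{1,2\}$. By (J1) and that lemma, $(Y,U)$ and $(X,U)$ have
joint densities on each part. By (J2), we can take $Z=U$.

\medskip\noindent\textbf{3 $\Rightarrow$ 4:}
Localize, so that on each part $f(x,y)=A_1x+A_2y+e_0(x,y)$, where $A_1,A_2$
are invertible and the Lipschitz constant of $e_0$ is as small as we wish in
terms of $A_1,A_2$. On that part, replace $Y$ by $A_1^{-1}A_2Y$ and $Z$ by
$A_1^{-1}Z$. The joint densities are preserved by (J1)--(J3).

\medskip\noindent\textbf{4 $\Rightarrow$ 5:}
By exhaustion, it suffices to find, in any Borel set $D$ with $\mu(D)>0$, a
Borel set $C$ of positive measure satisfying \eqref{par}. Let $\lambda=P_Z$.
Keep $\mu$ and $\lambda$ fixed, and condition on an event of positive
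probability on which $X\in D$ and $Z=f(X,Y)$ for a single map
$f(x,y)=x+y+e(x,y)$. The conditional laws of $X$ given $Y$ and of $X$ given
$Z$ are then a.s.\ dominated by $\mu$. That of $Z$ given $Y$ is a.s.\
dominated by $\lambda$.

The map $f$ is a bi-Lipschitz homeomorphism in either variable. Put
$\lambda^y(S)=\lambda(f(S,y))$ and
\[
c(x,y)=\limsup_{m\to\infty}\frac{\lambda^yB(x,1/m)}{\mu B(x,1/m)}.
\]
Call $(x,y)$ \emph{good} if $x$ is in the support of $\mu$,
$0<c(x,y)<\infty$, and
\begin{equation}\label{tv}
|\lambda^y-c(x,y)\mu|(B(x,r))=o(\mu B(x,r))\qquad(r\to0).
\end{equation}
These are Borel conditions, because total variation can be computed on a
countable algebra and $r$ can be taken rational. For a.e.\ $y$, the law of $X$
given $Y=y$ is dominated by both $\mu$ and $\lambda^y$. The set
$\{c(\cdot,y)=0\}$ is the union of a $\mu$-null set and a $\lambda^y$-null
set. By Besicovitch's theorem, $(X,Y)$ is therefore a.s.\ good.

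Now condition on a typical value $z$ of $Z$. Let $y(x)$ be the solution of
$f(x,y)=z$, which is continuous in $x$. Since the law of $X$ given $Z=z$ is
dominated by $\mu$, the set of $x\in D$ for which $(x,y(x))$ is good has
positive $\mu$-measure. By Egorov's theorem, it contains a compact set $C$ of
positive measure on which $c(x,y(x))\in[1/K_0,K_0]$ for some $K_0$, and on
which \eqref{tv} holds uniformly with $y=y(x)$.

For $u,w\in C$, put $g=f(\cdot,y(w))^{-1}\circ f(\cdot,y(u))$. Then $g(u)=w$
and $\lambda^{y(u)}(S)=\lambda^{y(w)}(g(S))$. The bound on $e$ implies that
$g$ is $2$-Lipschitz and that $g-\mathrm{id}$ is $(\eps/2)$-Lipschitz.
Applying \eqref{tv} at $u$ and at $w$, we obtain
\begin{equation}\label{transfer}
\mu(S)\le K_0^2\,\mu(g(S))+o\bigl(\mu B(u,r)+\mu B(w,2r)\bigr),
\end{equation}
uniformly for $u,w\in C$ and Borel sets $S\subset B(u,r)$.

The choice $S=B(u,r)$ shows that Lemma~\ref{doubling} applies to $C$. Next let
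$v\in C$ and $s\ge\eps|v-u|$, and choose $S=B(v,s)$ and $r=s+s/\eps$. By
Lemma~\ref{doubling}, the error in \eqref{transfer} is $o(\mu(S))$ as $s\to0$,
uniformly. For $x\in S$, we have $|g(x)-w-(x-u)|\le\eps r/2\le s$, so
$g(S)\subset B(w+v-u,2s)$. This proves \eqref{par} with $K=2K_0^2$.

\medskip\noindent\textbf{5 $\Rightarrow$ 1:}
Subsets of $C$ inherit \eqref{par}. By exhaustion, it suffices to consider a
compact set $C$ of positive measure satisfying \eqref{par}, and to find a
subset of positive measure on which $\mu$ is $k$-rectifiable for some $k$.

Translate so that $0\in C$ is a density point, and put
$\varphi(r)=\mu B(0,r)$. Taking $u=v$ in \eqref{par} shows that
Lemma~\ref{doubling} applies. Below, the constants implicit in $\lesssim$ may
depend on $\mu,C,K,\eps,d$, but not on the points or radii involved.

\emph{Step 1: approximating planes.}
Let $u,v,w$ be as in \eqref{group}. By \eqref{par}, the ball
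$B(w+v-u,2\eps r)$ has mass $\gtrsim\varphi(r)$. It lies in $B(0,3r)$, and
$\mu(B(0,3r)\setminus C)=o(\varphi(r))$. So it meets $C$ when $r$ is small,
and \eqref{group} holds. Let $k$ and $T_r$ be given by Lemma~\ref{flat}. If
$k=0$, then $0$ is isolated in $C$, so it is an atom and we are done.

Assume that $k\ge1$, and let $\pi_r$ be the orthogonal projection onto $T_r$.
For small $r$, we have
\begin{align}
\dist(v-u,T_r)&\le\eta r
 &&\text{if $u,v\in C$, $|v-u|\le r$,}\label{F1}\\
\mu B(w+p,r/4)&\gtrsim\varphi(r)
 &&\text{if $w\in C$, $p\in T_r$, $|p|\le r$,}\label{F2}\\
\|\pi_r-\pi_{r'}\|&\le2\eta
 &&\text{if $\eta^3r\le r'\le r$.}\label{F3}
\end{align}
For \eqref{F1}, combine \eqref{group} for $w=0$ with \eqref{close}. For
\eqref{F2}, choose $v\in C$ within $\eta^4r$ of $p$, and apply \eqref{par}
with $u=0$ and $s=r/16$. For \eqref{F3}, let $a\in T_{r'}$ be a unit vector.
Then $r'a$ is within $\eta^4r'$ of a point of $C\cap B(0,2r')$, and that point
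is within $\eta^4r\le\eta r'$ of $T_r$. So $\dist(a,T_r)\le2\eta$, which gives
\eqref{F3} because the dimensions are equal.

\emph{Step 2: induction over scales.}
Fix a small $R>0$, and put
\[
T=T_{6R},\qquad\pi=\pi_{6R},\qquad\pi^\perp=\mathrm{id}-\pi,\qquad
F=C\cap B(0,3R).
\]
By \eqref{close}, $|\pi^\perp u|\le\eta R$ on $F$. We claim that
\begin{equation}\label{tilt}
\|\pi_r-\pi\|\le1/5\qquad\text{for all $r\in[\rho,6R]$}
\end{equation}
holds for every $\rho>0$. By \eqref{F3}, it holds for $\rho=\eta^2R$. Assume
it for some $\rho\le\eta^2R$. Steps 3 and 4 will prove it for $\rho/2$.

For $r\in[\rho,6R]$, the plane $T_r$ is the graph of a linear map
$\Lambda_r:T\to T^\perp$, with $\|\pi_r-\pi\|\le\|\Lambda_r\|\le1/4$. Applying
\eqref{F1} and \eqref{tilt} with $r=|v-u|$ gives
\begin{equation}\label{cone}
|\pi^\perp(v-u)|\le\tfrac12|v-u|\le|\pi(v-u)|
\qquad\text{if $u,v\in F$, $|v-u|\ge\rho$.}
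\end{equation}
For $r\in[\rho,R]$, a maximal $r$-separated subset of $F$ thus projects to an
$(r/2)$-separated subset of $T\cap B(0,3R)$. So it has $\lesssim(R/r)^k$
points. The balls of radius $r$ about these points cover $F$, and
$\mu(F)\ge\varphi(R)/2$. Hence
\begin{equation}\label{lower}
(r/R)^k\lesssim\varphi(r)/\varphi(R)\qquad(\rho\le r\le R).
\end{equation}

\emph{Step 3: the projection has few holes.}
Let
\[
W=\{\,y\in T:|y|\le R,\ \dist(y,\pi F)\ge\rho\,\}.
\]
For $y\in W$, put $r_y=\dist(y,\pi F)\in[\rho,R]$, and choose $u\in F$
attaining this distance. Let $p\in T_{2r_y}$ satisfy $\pi p=y-\pi u$. Then
$|\pi^\perp p|\le r_y/4$ and $|p|\le2r_y$.

By \eqref{F2}, the ball $B_y=B(u+p,r_y/2)$ has mass $\gtrsim\varphi(r_y)$. It
lies in $B(0,2R)$, because $|u+p|\le R+\eta R+R/4$. Its projection
$T\cap B(y,r_y/2)$ misses $\pi F$. Therefore $B_y\subset B(0,2R)\setminus C$.

By the $5r$-covering theorem, there are countably many points $y_i$ for which
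these projections are disjoint and their fivefold enlargements cover $W$. The
balls $B_{y_i}$ are then disjoint, and \eqref{lower} gives
\[
\Hk(W)\lesssim\sum_ir_{y_i}^k
\lesssim R^k\sum_i\frac{\varphi(r_{y_i})}{\varphi(R)}
\lesssim R^k\,\frac{\mu(B(0,2R)\setminus C)}{\varphi(R)}.
\]
The last fraction tends to $0$ with $R$. So if $R$ was chosen small enough,
independently of $\rho$, then
\begin{equation}\label{holes}
\Hk(W)\le\eta R^k.
\end{equation}

\emph{Step 4: the planes cannot tilt.}
By \eqref{cone}, a maximal $\rho$-separated subset of $F$ is the graph of a
$1$-Lipschitz map from a subset of $T$ to $T^\perp$. Extend this map by
Kirszbraun's theorem, and compose it with the nearest-point projection onto
the ball of radius $\eta R$. We obtain a $1$-Lipschitz extension
$\gamma:T\to T^\perp$ with $|\gamma|\le\eta R$. If $y\in T\setminus W$ and
$|y|\le R$, then $y$ is within $2\rho$ of the projection of the separated set.
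Hence $y+\gamma(y)$ is within $4\rho$ of $F$.

Put $t=\rho/\eta\le\eta R$. Fix a unit vector $a\in T$, and let
\[
\Delta(y)=\gamma(y+ta)-\gamma(y)-t\Lambda_{2t}a.
\]
We always have $|\Delta(y)|\le2t$. Suppose that both $y$ and $y+ta$ lie in
$B(0,R)\setminus W$. Then the vector $ta+\gamma(y+ta)-\gamma(y)$ is within
$8\eta t$ of a difference of two points of $F$, and this difference has length
at most $2t$. By \eqref{F1}, the vector is within $10\eta t$ of $T_{2t}$.
Hence $|\Delta(y)|\le13\eta t$.

Let $Q\subset T$ be a cube centred at $0$, with side $\ell=R/\sqrt k$ and an
edge parallel to $a$. Both $Q$ and $Q+ta$ lie in $B(0,R)$, so \eqref{holes}
yields
\[
\int_Q|\Delta(y)|\,dy\le13\eta t\ell^k+4\eta tR^k.
\]
The integral of $\gamma(y+ta)-\gamma(y)$ over $Q$ is the difference of the
integrals of $\gamma$ over two slabs of volume $t\ell^{k-1}$. Its norm is
therefore at most $2\eta Rt\ell^{k-1}$. Dividing by $t\ell^k$, we find
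\[
|\Lambda_{2t}a|\le\eta\bigl(13+4k^{k/2}+2\sqrt k\bigr)\le1/10.
\]
So $\|\pi_{2t}-\pi\|\le1/10$. For $r\in[\rho/2,\rho]$, \eqref{F3} now gives
$\|\pi_r-\pi\|\le1/10+2\eta\le1/5$. This completes the induction.

\emph{Step 5: conclusion.}
Let $\rho\to0$. By \eqref{cone}, $F$ lies on a Lipschitz graph over $T$. By
\eqref{holes}, the compact set $\pi F$ covers $T\cap B(0,R)$ except for a set
of measure at most $\eta R^k$. Hence $\Hk(\pi F)>0$.

With $R$ fixed, a maximal $r$-separated subset of $F$ therefore has at least a
constant times $r^{-k}$ points. The balls of radius $r/3$ about them are
disjoint and have mass $\gtrsim\varphi(r)$, so $\varphi(r)=O(r^k)$. By
Lemma~\ref{doubling}, $\mu B(u,r)=O(r^k)$ uniformly on $F$, and so
$\mu|_F\ll\Hk$. Thus $\mu|_F$ is a nonzero $k$-rectifiable measure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{bayes}]
If (a) fails, there is a Borel set $S$ with $P_{U,V}(S)>0$ on which $P_{U,V}$
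is absolutely continuous w.r.t.\ $P_U\times P_V$. Given $(U,V)\in S$, both
$(X,Y)$ and $(U,V)$ have joint densities. By Theorem~\ref{main}, the
conditional law of $X$ is rectifiable. It is dominated by the rough measure
$P_X$, a contradiction. For (b), condition in the same way on the absolutely
continuous part of $P_{Y,Z}$, and use condition 3 or 4.
\end{proof}

\subsection{Generalization}

We now pass to $n$ vectors and allow some blocks of the Jacobian matrix to be
singular.

\begin{definition}
Let $\Phi$ be a $C^1$ map from an open subset of $(\R^d)^n$ to $(\R^d)^n$. A
permutation $\sigma$ is \emph{admissible at $x$} if all the blocks
$\partial\Phi_{\sigma(i)}/\partial x_i$ are invertible at $x$.
\end{definition}

\begin{theorem}\label{many}
Let $\Phi$ be as above, with invertible Jacobian matrix, and suppose that both
$X=(X_1,\dots,X_n)$ and $Y=\Phi(X)$ have a joint density. Then almost surely,
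for every $i$ such that $X_i$ lies in the rough part of its law, all
permutations admissible at $X$ have the same value at $i$. In particular, if
$n\ge2$ and all $n^2$ blocks are a.s.\ invertible, then every $P_{X_i}$ is
rectifiable.
\end{theorem}

\begin{proof}
Suppose not. Then there are $i$ and permutations $\sigma,\tau$ with
$\sigma(i)\ne\tau(i)$ such that, with positive probability, both permutations
are admissible at $X$ and $X_i$ lies in the rough part. Localize and condition
on a smaller event of positive probability. We may then assume that $\Phi$
agrees with a map to which Lemma~\ref{exchange} applies for both $\sigma$ and
$\tau$.

Put $j=\sigma(i)$ and $l=\tau^{-1}(j)$, so that $l\ne i$. By
Lemma~\ref{exchange}, the laws of $Y_j$ given $X_{-i}$ and given $X_{-l}$ are
a.s.\ dominated by the law of $Y_j$. Now condition on a typical value of the
components of $X$ other than $X_i$ and $X_l$. Each two of $X_i,X_l,Y_j$ then
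have a joint density, and $Y_j$ is a $C^1$ function of $(X_i,X_l)$ with
invertible partial derivatives. By Theorem~\ref{main}, the conditional law of
$X_i$ is rectifiable. But it is dominated by the original law of $X_i$ and is
carried by the rough part of that law, a contradiction.
\end{proof}

The last example shows that Theorem~\ref{many} cannot be strengthened to force
a coordinatewise map, even when every component is rough. Any linear
dependence along a directed acyclic graph is possible.

\begin{example}
Let $A=(A_{il})$ be block lower triangular, with identity blocks on the
diagonal. For each $m\ge1$, choose finite sets
$F_{1,m},\dots,F_{n,m}\subset\R^d$ in turn, each with at least two points. We
require that every translation by a vector $\sum_{l<i}A_{il}u_l$, with
$u_l\in F_{l,m}$, moves at most a fraction $2^{-m}$ of $F_{i,m}$ out of
$F_{i,m}$. This is possible because a large box in a finitely generated
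subgroup of $\R^d$ is almost invariant under any given finite set of its
translations.

Let the $U_m$ be independent and uniform on $F_m=\prod_iF_{i,m}$, and put
$X=\sum_m\delta_mU_m$. The components of $X$ are independent. If the numbers
$\delta_m>0$ decrease fast enough, their laws are nonatomic and are carried by
sets of Hausdorff dimension zero, so they are rough.

We have $\Pr(AU_m\notin F_m)\le n2^{-m}$. Extend the restriction of $A$ to
$F_m\cap A^{-1}F_m$ to a permutation $\theta_m$ of $F_m$. Then
$X'=\sum_m\delta_m\theta_m(U_m)$ has the same law as $X$. By the
Borel--Cantelli lemma, a.s.\ $\theta_m(U_m)=AU_m$ for all large $m$, so
$AX-X'$ a.s.\ takes values in a countable set. Thus $AX$ is piecewise a
translate of $X'$, and it has a joint density by (J1)--(J3).
\end{example}

\begin{thebibliography}{99}

\bibitem[Darmois(1953)]{darmois1953}
G.~Darmois. Analyse g\'en\'erale des liaisons stochastiques.
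\emph{Rev. Inst. Internat. Statist.}, 21:2--8, 1953.

\bibitem[David and Toro(1999)]{david1999}
G.~David and T.~Toro. Reifenberg flat metric spaces, snowballs, and
embeddings. \emph{Math. Ann.}, 315:641--710, 1999.

\bibitem[Federer(1969)]{federer1969}
H.~Federer. \emph{Geometric Measure Theory}. Springer, 1969.

\bibitem[Ghurye and Olkin(1962)]{ghurye1962}
S.~G. Ghurye and I.~Olkin. A characterization of the multivariate normal
distribution. \emph{Ann. Math. Statist.}, 33:533--541, 1962.

\bibitem[Gyotoku(2026)]{gyotoku2026}
Y.~Gyotoku. The independence-preserving property and planar web geometry.
arXiv:2607.20646, 2026.

\bibitem[Kujala(2011)]{kujala2011}
J.~V. Kujala. A remark on the assumptions of Bayes' theorem.
arXiv:1103.6136, 2011.

\bibitem[Mackey(1957)]{mackey1957}
G.~W. Mackey. Borel structure in groups and their duals.
\emph{Trans. Amer. Math. Soc.}, 85:134--165, 1957.

\bibitem[Mattila(1995)]{mattila1995}
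P.~Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}.
Cambridge University Press, 1995.

\bibitem[Mattila(2005)]{mattila2005}
P.~Mattila. Measures with unique tangent measures in metric groups.
\emph{Math. Scand.}, 97:298--308, 2005.

\bibitem[Preiss(1987)]{preiss1987}
D.~Preiss. Geometry of measures in $\R^n$: distribution, rectifiability, and
densities. \emph{Ann. of Math.}, 125:537--643, 1987.

\bibitem[Repov\v{s} et~al.(1996)]{repovs1996}
D.~Repov\v{s}, A.~B. Skopenkov, and E.~V. \v{S}\v{c}epin. $C^1$-homogeneous
compacta in $\R^n$ are $C^1$-submanifolds of $\R^n$.
\emph{Proc. Amer. Math. Soc.}, 124:1219--1226, 1996.

\bibitem[Skitovich(1953)]{skitovich1953}
V.~P. Skitovich. On a property of the normal distribution.
\emph{Dokl. Akad. Nauk SSSR}, 89:217--219, 1953.

\end{thebibliography}

\end{document}
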